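# The Complexity Degrees of Graph-Like First-Order Query Sets of Bounded Arity Are Well-Quasi-Ordered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen proved that model checking a graph-like set of first-order sentences of bounded arity is tractable when the set has bounded thickness, and is otherwise hard for W[1] or co-W[1]. We ask how the hard sets compare with one another. We prove, with no complexity-theoretic assumption, that the graph-like sets of bounded arity are well-quasi-ordered by slice reducibility and fall into countably many degrees, each containing a decidable set of sentences. Consequently, every complexity class has a dichotomy theorem over these sets: a set lies outside the class exactly when one of finitely many fixed problems reduces to it. The proof combines a structure theorem for formulas with a Kruskal-type theorem for trees with nested scopes.

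## 1 Introduction

For a set $\Phi$ of first-order sentences, let $\mathrm{MC}[\Phi]$ be the problem of evaluating a sentence of $\Phi$ on a finite structure, with the sentence as parameter. Chen [3] determined when this problem is tractable, provided that $\Phi$ has bounded arity and is *graph-like*, meaning closed under certain standard rewritings and under replacement of relation symbols. The problem is either tractable, or admits a reduction from CLIQUE or its complement.

The second case covers problems of very different kinds. The clique queries give a W[1]-complete problem. The sentences $\forall y_1\dots\forall y_k\exists x\bigwedge_i E_i(y_i,x)$ give a co-W[2]-complete problem, and the set of all binary sentences gives an AW[\*]-complete one [9]. Many more candidates arise by nesting blocks of quantifiers shaped like paths, trees and cliques, and varying the number of variables that the blocks share. There are continuum many graph-like sets. One might therefore expect Ladner-style diagonalization to produce dense chains of degrees somewhere above W[1].

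We show that this does not happen. In every infinite sequence of graph-like sets, each of bounded arity, some set reduces to a later one (Theorem 5.1). The gap found by Chen thus recurs above every complexity class, with a finite list of problems in the role of CLIQUE and its complement. Our proof shows that these lists exist. It does not compute them, or determine which degrees are distinct.

**Earlier work.** Chen's theorem builds on classifications of conjunctive queries [10] and quantified conjunctive queries [4]. The closest result to ours is that of Chen and Müller [7], who showed that classes of conjunctive queries of bounded arity form a well-ordered hierarchy under quantifier-free reductions. Our reductions resemble theirs, and our simulations generalize their graph deconstructions. Conjunctive queries have no quantifier alternation, and the hard classes among them form a single degree. Dell, Roth and Wellnitz [8] proved hardness beyond #W[1] for counting answers to existential queries. Recent work on formulas with both quantifiers [5, 6] concerns the minimization of width. We know of no earlier bound on the degree structure of graph-like sets, even quantified conjunctive ones.

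**Approach.** We introduce *schemes*, which are finite trees that describe families of sentences. Section 7 assigns to each sentence a scheme that can simulate it, and whose small subschemes it can simulate in turn. The exponent of the second simulation does not depend on how accurate the approximation is.

Section 6 shows that sets of schemes of bounded height are well-quasi-ordered. We use this twice: to show that the approximations of a query set stabilize, and then to compare different query sets. Section 6 adapts Nash-Williams's minimal bad arrays [13] and Kříž's treatment of Friedman's gap condition [12]. Section 7 uses graph minor theory, notably rooted and rich minor models in the style of Hodor, La, Micek and Rambaud [11].

## 2 Preliminaries

### 2.1 First-order logic

As in [3], sentences are relational and equality-free. Arities are positive and universes are nonempty. A set is *graph-like* if it is closed under replacing occurrences of relation symbols, and under the following transformations of subformulas:

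- associativity, commutativity, distributivity and De Morgan's laws;
- distributing $\exists$ over $\vee$, and $\forall$ over $\wedge$;
- moving $\exists x$ past a conjunct, or $\forall x$ past a disjunct, in which $x$ is not free. This includes dropping a vacuous quantifier.

A formula is *loose* if no relation symbol occurs twice, no variable is quantified twice, and no variable is both free and quantified.

We use the following form of Chen's layered formulas. An *$\exists$-block formula* has the form $\exists B\bigwedge_i\theta_i$, where the *block* $B$ is a nonempty set of variables. Each $\theta_i$ is an atom or a $\forall$-block formula, and is called an *item* of $B$. An item *meets* a set if it has a free variable in that set. A variable of $B$ is *adjacent* to another variable if some item of $B$ has both free. We require that every item meet $B$, that every variable of $B$ be free in an item, and that $B$ be connected under adjacency. The *$\forall$-block formulas* are defined dually. Blocks enclosing $B$ are *earlier* than $B$.

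A *normal sentence* is a loose positive combination of closed block formulas. Its *span* is the largest number of blocks containing free variables of a single block subformula.

A *slice reduction* [3] from $\mathrm{MC}[\Phi]$ to $\mathrm{MC}[\Phi']$ has two components. The first is a computably enumerable set $U$ of pairs of sentences, which pairs each member of $\Phi$ with a member of $\Phi'$. The second is an algorithm that, for $(\phi,\phi')\in U$, converts instances of $\phi$ to equivalent instances of $\phi'$ in time $f(\phi,\phi')$ times a fixed polynomial. As in the transitivity proof of [3], we ask that $f$ be computable on $U$.

### 2.2 Graphs

A vertex set $Y$ has *tree-width at most $w$ in $G$* if $G[Y]$ has a tree decomposition with bags of size at most $w$ such that the neighbourhood of each component of $G-Y$ lies in a bag. *Path-width in $G$* is defined likewise. A *round* deletes at most one vertex from each component of a graph.

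The following six lemmas are proved in Appendix A.

**Lemma 2.1.** For every $n$ there is $\kappa\ge 2n$ with the following property. Given at most $n$ pairs of cliques in a graph, each pair joined by $\kappa$ disjoint paths, there are pairwise disjoint paths, one joining each pair.

**Lemma 2.2.** For every connected graph $G$ and every $\kappa$, there is a rooted tree of connected vertex sets, called *territories*, with root $V(G)$, such that for each territory $D$:

- the children of $D$ are disjoint, pairwise non-adjacent proper subsets of $D$, each with fewer than $\kappa$ neighbours;
- any two cliques of size at least $\kappa$ that meet $D$ but no child of $D$ are joined by $\kappa$ disjoint paths in $G$.

Let $\mathcal F$ be a family of connected sets that is closed under connected supersets. We say that $G$ is *$t$-concentrated on $\mathcal F$* if there is a set $X$ such that, whenever $|Z|<t$, some component of $G-Z$ belongs to $\mathcal F$ and contains more than half of $X$.

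**Lemma 2.3.** If a connected graph $G$ is not $t$-concentrated on $\mathcal F$, then some set of tree-width at most $3t$ in $G$ meets every member of $\mathcal F$.

A *request* is a set of new vertices, called *tokens*, each having some neighbours in $G$.

**Lemma 2.4.** For all $q,m,\kappa$ there are $c,t$ with the following property. Suppose that at most $q$ disjoint requests are given, and that $G$ is connected and $t$-concentrated on the connected sets adjacent to at least $c$ tokens of every request. Let $T$ be a set of at most $\kappa$ vertices. Then there are a connected set $\Pi\supseteq T$ and, for each request, $m$ connected sets called *routes*, such that:

- any two routes intersect, and each route intersects $\Pi$;
- no vertex lies in more than three routes;
- each route has a *marked vertex*, which lies in no other route and not in $\Pi$;
- each marked vertex is adjacent to a token of its request, and these tokens are distinct.

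**Lemma 2.5.** For all $w,n$ and every tree $F$ there is $d$ with the following property. Let $G$ have treewidth at most $w$, and let $\mathcal F$ be a family of connected sets. Then one of the following holds.

1. There are a minor model of $F$ and pairwise disjoint members of $\mathcal F$, with $n$ members assigned to each branch set and meeting it. We call such a model *rich*.
2. Some set of path-width at most $d$ in $G$ meets every member of $\mathcal F$.

If $F$ is a path, (2) may be replaced by the statement that $d$ rounds suffice to delete a vertex from every member of $\mathcal F$.

**Lemma 2.6.** Let $\hat G$ arise from $G$ by contracting disjoint, pairwise non-adjacent connected sets, each with at most $d\geq 1$ neighbours. For $\hat Y\subseteq V(\hat G)$, obtain $Y$ by replacing each contracted vertex of $\hat Y$ by its neighbours. Then each component of $G-Y$ is a contracted set or lies within a component of $\hat G-\hat Y$. The tree-width and path-width of $Y$ in $G$ are at most $d$ times those of $\hat Y$ in $\hat G$.

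## 3 Interpretations

We prove our theorem for a relation finer than slice reducibility.

**Definition 3.1.** Write $\phi\le_e\phi'$ if there are a finite nonempty set $\Gamma$ of *tags* and quantifier-free formulas, with equality allowed, that define from each structure $\mathbf A$ a structure $\mathbf A'$ on $\Gamma\times A^e$ such that
$$\mathbf A\models\phi\iff\mathbf A'\models\phi'.$$
This is required for infinite structures too. Write $\Phi\le\Phi'$ if there is one $e$ such that each $\phi\in\Phi$ has some $\phi'\in\Phi'$ with $\phi\le_e\phi'$. Write $\Phi\equiv\Phi'$ if $\Phi\le\Phi'\le\Phi$.

**Proposition 3.2.** The relation $\le$ is transitive. If $\Phi\le\Phi'$ and $\Phi'$ has bounded arity, then $\mathrm{MC}[\Phi]$ slice reduces to $\mathrm{MC}[\Phi']$.

*Proof.* Interpretations compose. Let $a$ bound the arity of $\Phi'$, and let $U$ contain the pairs with $\phi\le_e\phi'$ and $\phi'$ of arity at most $a$. Correctness of an interpretation is the validity of a first-order sentence. Hence $U$ is computably enumerable, and an interpretation can be found for each pair in $U$. Applying it requires testing $O(|A|^{ea})$ tuples, with a constant depending on the pair. ∎

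**Lemma 3.3.** Every graph-like set of bounded arity is equivalent to a set of normal sentences of bounded arity.

*Proof.* By [3, Section 5], each $\phi\in\Phi$ can be rewritten within $\Phi$ as a positive combination of organized formulas. Make all symbol occurrences distinct, obtaining $\phi^\circ\in\Phi$. The passage in [3] from organized to layered formulas only renames bound variables and merges quantifiers of the same kind. Apply it to $\phi^\circ$, with all bound variables distinct, and drop the negations on atoms. The result $\phi'$ is normal, and $\phi\le_1\phi'\le_1\phi^\circ$. ∎

Fix $e\ge2$ and a loose formula $\theta$. Regard each variable as having a tag and $e$ *slots*, each slot ranging over $A$. We say that $\theta$ *defines* a condition on its free variables if it becomes equivalent to that condition under some choice of tag sets for its bound variables and quantifier-free meanings for its atoms. Different variables may have different tag sets, since these can be replaced by their product.

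**Lemma 3.4.** Let $\theta$ be an atom or a loose block formula.

1. It defines true and false.
2. If $v$ is free in $\theta$, and $\theta$ defines a condition $P_\gamma$ for each tag $\gamma$ of $v$, then it defines $P_{\mathrm{tag}(v)}$.
3. The conditions it defines are closed under disjunction if it is an $\exists$-block formula, under conjunction if it is a $\forall$-block formula, and under both if it is an atom.
4. It defines every quantifier-free condition on at most $e$ slots of its free variables.

*Proof.* All claims are clear for atoms, and (1) follows by making all atoms true or all false. We proceed by induction. By duality, assume that $\theta=\exists B\bigwedge_i\theta_i$.

For (2), give each variable of $B$ an additional tag component, ranging over the tags of $v$. Apply the induction hypothesis repeatedly to each item. Make the item false unless these components agree on its free variables in $B$, and agree with the tag of $v$ if $v$ is free in it. When they all equal $\gamma$, let the item behave as in the definition of $P_\gamma$. Since $B$ is connected, all the components are forced to equal the tag of $v$.

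For (3), do the same without tying the components to a free variable.

For (4), let every variable of $B$ copy the given slots. By (3) and induction, each item can check the equalities among the copies and originals available to it, together with the condition on one copy. ∎

A variable *holds* a variable $x$ of another formula $\psi$ if one of its slots is designated for $x$. Suppose that every free variable of $\psi$ is held by a free variable of $\theta$. We say that $\theta$ *expresses* $\psi$ if it defines a condition that agrees with $\psi$ whenever slots designated for the same variable are equal.

**Lemma 3.5.** Let $\theta=\exists B\bigwedge_i\theta_i$ be a loose block formula, and let $\psi$ be equivalent to $\exists Y\bigwedge_j\psi_j$. Extend the designation of slots from the free variables of $\theta$ to $B$. Suppose that:

- the holders of each $y\in Y$ form a nonempty connected subset of $B$;
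- for each other variable, every component of its holders in $B$ is adjacent to a holder outside $B$;
- each $\psi_j$ is expressed by some item.

Then $\theta$ expresses $\psi$. The dual statement also holds.

*Proof.* By Lemma 3.4, each item can check the conjunction of the $\psi_j$ assigned to it and the equalities between like-designated slots of its free variables. The connectivity conditions force all copies of each variable to agree. ∎

In particular, an item expresses a binary atom whenever its free variables include holders of both arguments. This use of a subformula as an edge comes from the accordion reduction of [3].

Call $\Phi$ *universal* if $\Psi\le\Phi$ for every $\Psi$ of bounded arity.

**Lemma 3.6.** A set of normal sentences of unbounded span is universal.

*Proof.* Let $\psi=Q_1x_1\dots Q_mx_m\,\mu$ be prenex, of arity at most $e$. Take a block subformula $\theta$ with free variables in blocks $B_1,\dots,B_{2m+1}$, listed from the outside in. Either $B_{2i}$ or the block just above it has quantifier $Q_i$. Introduce $x_i$ there, and hold it throughout that block and $B_{2i}$.

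Suppose that $\theta$ is a $\forall$-block formula; the other case is dual. By Lemma 3.4, it expresses every conjunction of literals in $x_1,\dots,x_m$. The block formula just above it therefore expresses $\mu$, written in disjunctive normal form. Apply Lemma 3.5 successively to the enclosing blocks, and make the rest of the sentence constant. ∎

## 4 Schemes

**Definition 4.1.** A *scheme* is a finite rooted tree. Each node $u$ has a *type* and a list $\mathrm{vis}(u)$ of ancestors, said to be *visible* at $u$. A type is either a connective, $\wedge$ or $\vee$, or a quantifier together with one of five *shapes*: point, path, tree, clique and scan. We require the following.

1. The root has the empty list. The list of a child of $u$ is a prefix of $\mathrm{vis}(u)$. If $u$ is a clique node, it may instead be $\mathrm{vis}(u)$ followed by $u$.
2. A connective node has two children, and all its ancestors are connective nodes.
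3. A scan node has a nonempty list, and its parent is a point node with the same quantifier.
4. If a child of a clique node has the same quantifier as that node, it is a clique node.

The *height* of a scheme is the maximum length of a list. Its *run* is the maximum number of nodes on a downward path of non-clique nodes with a common quantifier.

A scheme $K$ and a number $k\ge1$ determine a sentence $K(k)$. Each node $u$ yields a formula $\psi_u$. Its free variables are at most two *ports*, supplied by its parent, and its *register variables*, which are the variables quantified by the enclosing copies of the nodes in $\mathrm{vis}(u)$. We describe existential nodes; universal nodes are dual.

- Suppose that $u$ is a point, path, tree or clique node. Let $F$ be, respectively, a single vertex, the $k$-vertex path, the complete $k$-ary tree with $k$ levels, or the $k$-clique. Then $\psi_u$ existentially quantifies a variable $y_h$ for each $h\in V(F)$. Its conjuncts are:
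  - a unary atom on each $y_h$;
  - a binary atom for each edge of $F$;
  - a binary atom joining each $y_h$ to each port and each register variable;
  - for each $h$ and each child $u'$, a copy of $\psi_{u'}$ with port $y_h$.
- Suppose that $u$ is a scan node, with port $z$. Then $\psi_u$ is a conjunction. For each register variable $x$, it contains an atom on $(z,x)$ and a copy of each child's formula with ports $z,x$.
- A connective node combines the formulas of its children, which have no ports.

All bound variables and relation symbols are fresh. The sentence $K(k)$ is the formula of the root. For a set $\mathcal K$ of schemes, put $\mathcal K^*=\{K(k):K\in\mathcal K,\ k\ge1\}$.

**Definition 4.2.** An *embedding* $\eta$ of one scheme into another preserves types and visibility, and sends the children of each node $u$ into the subtrees of distinct children of $\eta(u)$. Write $\mathcal K\sqsubseteq\mathcal K'$ if every member of $\mathcal K$ embeds into a member of $\mathcal K'$.

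Embeddings compose. Note also that if $u$ is visible at $u'$, then it is visible at every node strictly between them.

## 5 Graph-like queries

**Theorem 5.1 (Main theorem).** Let $\Phi_1,\Phi_2,\dots$ be graph-like sets, each of bounded arity. There are $i<j$ with $\Phi_i\le\Phi_j$, and hence with $\mathrm{MC}[\Phi_i]$ slice reducible to $\mathrm{MC}[\Phi_j]$. Moreover, every graph-like set of bounded arity is equivalent to a decidable set of sentences of arity at most two.

The proof refers forward to Theorems 6.1 and 7.1.

*Proof.* By Lemma 3.3, we may work with sets of normal sentences. By Lemma 3.6, the set of all sentences of arity at most two is universal. All universal sets of bounded arity are equivalent to it and lie above the other sets. It therefore suffices to treat non-universal sets.

Let $\Phi$ be non-universal. It has bounded span, so Theorem 7.1 gives sets of schemes $\mathcal S_j=\{S_j(\phi):\phi\in\Phi\}$.

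*For all large $j$, the set $\mathcal S_j$ has bounded height.* Suppose not, and fix $m$. For some $j\ge2m$, a scheme $S_j(\phi)$ has a node that sees $m$ clique nodes with the same quantifier. By the last assertion of Theorem 7.1(1), the child of each of them on this branch is a non-scan node with the opposite quantifier. These $2m$ nodes form an embedded scheme $K$ of run at most one, in which the $m$ clique nodes stay visible to the end. Theorem 7.1(3) gives $K(1)\le_{10}\phi$. But $K(1)$ is normal and has span at least $m$. As $m$ was arbitrary, Lemma 3.6 makes $\Phi$ universal, a contradiction.

By Theorem 6.1 and Ramsey's theorem, there is now a $j_0$ such that $\mathcal S_{j_0}$ has bounded height and $\mathcal S_{j_0}\sqsubseteq\mathcal S_j$ for infinitely many $j$. Let $r$ bound the runs in $\mathcal S_{j_0}$. Let $\mathcal K_\Phi$ consist of the schemes of run at most $r$ that embed into a member of $\mathcal S_{j_0}$. This set has bounded height, and Theorem 7.1(2) gives $\Phi\le\mathcal K_\Phi^*$. Furthermore:

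$$\text{if }\mathcal L\text{ has bounded run and }\mathcal L\sqsubseteq\mathcal K_\Phi,\text{ then }\mathcal L^*\le\Phi.\tag{$*$}$$

Indeed, each $K\in\mathcal L$ embeds into a member of $\mathcal S_j$ for arbitrarily large $j$. So Theorem 7.1(3) applies to every $K(k)$, with a dimension depending only on the run. In particular, $\Phi\equiv\mathcal K_\Phi^*$.

Given a sequence of non-universal sets, Theorem 6.1 yields $i<j$ with $\mathcal K_{\Phi_i}\sqsubseteq\mathcal K_{\Phi_j}$. By $(*)$, we have $\Phi_i\le\mathcal K_{\Phi_i}^*\le\Phi_j$.

Finally, apply Theorem 6.1 to singletons. It shows that, among the schemes obeying its bounds on height and run, $\mathcal K_\Phi$ is defined by finitely many excluded subschemes. So $\mathcal K_\Phi$ is decidable. The length of $K(k)$ is at least the size of $K$, and is at least $k$ unless the sentence is independent of $k$. Hence $\mathcal K_\Phi^*$ is decidable. ∎

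**Corollary 5.2.** The problems $\mathrm{MC}[\Phi]$, for graph-like $\Phi$ of bounded arity, have countably many degrees under slice reductions. These degrees contain no infinite descending chain and no infinite antichain.

**Corollary 5.3.** Let $\mathcal C$ be any class of problems closed downward under slice reductions. There are finitely many decidable sets $\Psi_1,\dots,\Psi_m$ such that, for every graph-like $\Phi$ of bounded arity, $\mathrm{MC}[\Phi]\notin\mathcal C$ if and only if some $\mathrm{MC}[\Psi_i]$ slice reduces to $\mathrm{MC}[\Phi]$.

*Proof of the corollaries.* There are countably many decidable sets, and a well-quasi-order has no infinite descending chain or antichain. An upward closed subset of a well-quasi-order is generated by finitely many elements. Take decidable representatives of these. ∎

Slice reductions give non-uniform FPT-reductions, and give ordinary FPT-reductions between decidable sets [3, Section 4]. Thus the decidable graph-like sets of bounded arity are also well-quasi-ordered by ordinary FPT-reducibility.

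## 6 Well-quasi-ordering

**Theorem 6.1.** Let $\mathcal K_1,\mathcal K_2,\dots$ be sets of schemes, each of bounded height. Then $\mathcal K_i\sqsubseteq\mathcal K_j$ for some $i<j$.

The height bound may vary along the sequence. To compare subtrees, we use ordinals to record which outside nodes they can see.

A *state* consists of a node $u$ of a scheme and an increasing labelling of $\mathrm{vis}(u)$ by nonzero ordinals. The sequence of labels is its *stack*. Its *level* $\rho$ is the last label, or $0$ if the stack is empty. The *floor* of a node $v$ at or below $u$ is the largest label of a node visible at both $u$ and $v$, or $0$ if there is none.

Write $s\preceq s'$ if the subtree of $s$ embeds into the subtree of $s'$ without decreasing any floor. Here visibility need only be preserved between nodes of the subtree.

A *step* moves from $u$ to a child, retaining the labels of the nodes that remain visible. If $u$ becomes visible, it receives any label greater than the current level.

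**Lemma 6.2.** Suppose that $\rho(s)\le\rho(s')$.

1. If $s\preceq s''$ for a state $s''$ one step from $s'$, then $s\preceq s'$.
2. Suppose that $s$ and $s'$ have nodes of the same type. Form all their child states using one new label $\alpha>\rho(s')$. If the child states of $s$ are $\preceq$ distinct child states of $s'$, then $s\preceq s'$.

*Proof.* A step from $u$ changes the floor only at nodes that see $u$. Before the step, these nodes have floor equal to the level. All floors in $s$ are at most $\rho(s)\le\rho(s')$, and (1) follows.

For (2), combine the embeddings and map top node to top node. A node that sees the top of $s$ has floor $\alpha$ in its child state. Its image therefore has floor $\alpha$, and so sees the top of $s'$. Floors are checked as in (1). ∎

*Proof of Theorem 6.1.* Suppose the theorem fails. For $i<j$, choose $K_{ij}\in\mathcal K_i$ that embeds into no member of $\mathcal K_j$.

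An *array* $f$ assigns a state of $K_{ij}$ to each pair $i<j$ from an infinite index set $\mathrm{dom}f$. It is *bad* if, for all $i<j<k$,
$$\rho f(i,j)\le\rho f(j,k)\quad\text{and}\quad f(i,j)\not\preceq f(j,k).$$
It is *uniform* if the stack of $f(i,j)$ depends only on the row $i$. If each row has finitely many stacks, pigeonhole and diagonalization give a uniform restriction. The roots of the $K_{ij}$ form a uniform bad array.

A *successor* of $f$ is a uniform bad array, on a subset of $\mathrm{dom}f$, each of whose entries is one step from the corresponding entry of $f$.

Suppose that $\mathrm{dom}g\subseteq\mathrm{dom}f$, and let $m$ be the second index of $g$. To *splice* $g$ into $f$, keep the indices of $f$ up to $m$ and the indices of $g$. Use the entries of $g$ where they are defined, and those of $f$ elsewhere.

**Claim 1.** Every uniform bad array has a successor.

By Ramsey's theorem, assume that all entries have the same type. Choose $\alpha$ above all levels, and let $L(i,j)$ list the child states of entry $(i,j)$. By Lemma 6.2(2), $L(i,j)$ is never dominated termwise by a subsequence of $L(j,k)$.

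Call an array of lists with this property *undominated*. The property survives splicing in an undominated array of suffixes. For $n=2,3,\dots$ in turn, splice in undominated arrays of proper suffixes whose second index is the current $n$th index, for as long as this is possible. Each stage ends, because each splice shortens one of finitely many lists. The limit admits no undominated array of proper suffixes.

Its lists are nonempty. If on some infinite set the head of $L(i,j)$ were always $\preceq$ the head of $L(j,k)$, the tails would be undominated. By Ramsey's theorem, there is thus an infinite set on which this comparison always fails. Since ordinals do not descend forever, a further restriction makes the levels of the heads nondecreasing. A uniform restriction of the array of heads is a successor. This proves Claim 1.

Write $f\to g$ if $\mathrm{dom}g\subseteq\mathrm{dom}f$ and each $g(p)$ is reached from $f(p)$ by zero or more steps, through states whose levels are all at least $\rho f(p)$. This relation is transitive. It implies that the stack of $f(p)$ is a prefix of the stack of $g(p)$.

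Let $\mathcal A(f)$ be the set of uniform bad arrays $g$ with $f\to g$. Call a bad array $f$ *stable* if $\mathcal A(f)$ is closed under successors. The array of roots is stable, since all its levels are $0$.

**Claim 2.** If $f$ is stable and $g\in\mathcal A(f)$, then some stable $g'\in\mathcal A(f)$ has $\mathrm{dom}g'\subseteq\mathrm{dom}g$ and entries at or below those of $g$.

Work within $\mathcal A(f)$. Let $\lambda(F)$ be the level of the first row of $F$, which is its least level. Define $F\Rightarrow F'$ like $F\to F'$, but require only levels at least $\lambda(F)$. This relation is also transitive.

Call $F$ *settled* if $\lambda(G)\ge\lambda(F)$ whenever $F\Rightarrow F'$ and $G$ is a successor of $F'$. From an unsettled array, pass to a witness $G$. Since $\lambda$ decreases, repeating this reaches a settled array.

Obtain $F_0$ from $g$ in this way. Obtain $F_{n+1}$ likewise from $F_n$ with its first index $m_n$ removed. As $F_n$ is settled, induction along this descent shows that every array $F$ encountered satisfies $F_n\Rightarrow F$. Hence $F_n\Rightarrow F_l$ for $n<l$.

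Put $g'(m_n,m_l)=F_n(m_n,m_l)$. This array is uniform, with nondecreasing levels. If $g'(m_n,m_l)\preceq g'(m_l,m_p)$, then repeated use of Lemma 6.2(1) gives $F_n(m_n,m_l)\preceq F_n(m_l,m_p)$, which is false. So $g'$ is bad, and it lies in $\mathcal A(f)$.

To check stability, let $G$ be a successor of some $F\in\mathcal A(g')$, and let $m_n\in\mathrm{dom}G$. Restrict both arrays to the indices at least $m_n$. Then $F_n\Rightarrow F$, so row $m_n$ of $G$ has level at least $\lambda(F_n)$. This is the level of row $m_n$ of $g'$, and Claim 2 follows.

**Claim 3.** If $f$ and $g\in\mathcal A(f)$ are stable, so is their splice $h$.

For badness, the only new triples have $(i,j)$ taken from $f$ and $(j,k)$ taken from $g$. They are handled by $f\to g$ and Lemma 6.2(1).

Let $G$ be a successor of $F\in\mathcal A(h)$. We must show that $\rho G(p)\ge\rho h(p)$ for each pair $p$. If $h(p)$ comes from $f$, this follows from the stability of $f$. Otherwise, restrict to the two indices of $p$ and all later indices. Then $F\in\mathcal A(g)$, and the stability of $g$ applies. This proves Claim 3.

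Now start with the array of roots. At stage $n=2,3,\dots$, splice into the current array $f$ any stable $g\in\mathcal A(f)$ whose second index is the current $n$th index and whose entries are strictly below those of $f$. Repeat for as long as possible. Each stage ends, because each splice lowers one of finitely many entries in finite trees.

Let $f_n$ be the result of stage $n$, and let $f_\infty$ be the limit. The limit is bad, and $f_n\to f_\infty$. It is stable, since $\mathcal A(f_\infty)\subseteq\mathcal A(f_n)$ and each of its entries agrees with that of some $f_n$.

At any time, the entries of row $i$ beyond the index of the current stage share one stack. This stack can only be extended, and $\mathcal K_i$ has bounded height. So each row of $f_\infty$ has finitely many stacks.

Take a uniform restriction of $f_\infty$, pass to a successor, and apply Claim 2. We obtain a stable member of $\mathcal A(f_\infty)$ whose entries are strictly below those of $f_\infty$. It could have been spliced in at the stage of its second index, a contradiction. ∎

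## 7 Approximation

**Theorem 7.1.** Let $\Phi$ be a set of normal sentences of bounded arity and bounded span. For each $j$, there are schemes $S_j(\phi)$, for $\phi\in\Phi$, with the following properties.

1. Their runs are bounded. A child that sees its parent is a non-scan node with the opposite quantifier.
2. $\Phi\le\{S_j(\phi):\phi\in\Phi\}^*$.
3. If $K$ has at most $j$ nodes and embeds into $S_j(\phi)$, and $k\le j$, then $K(k)\le_e\phi$ for $e=3\,\mathrm{run}(K)+7$.

Fix $j$. In this section, *bounded* means bounded in terms of $j$ and the arity and span of $\Phi$. Let $|\psi|$ be the number of variable occurrences in the atoms of $\psi$. Let $n$ bound $|K(k)|$ for all $K$ and $k$ as in (3), and take $\kappa$ from Lemma 2.1.

We describe everything for an existential block $B$ of $\phi$, viewed as a graph under adjacency. Universal blocks are dual. The variables of $B$ that are free in an item form a clique. The item is *large* if this clique has at least $\kappa$ vertices. Two large items are *linked* if their cliques are joined by $\kappa$ disjoint paths.

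### 7.1 Tasks

A *task* is a pair $(\psi,\pi)$. Here $\psi=\psi_u$ comes from one of the sentences $K(k)$ above, and $\pi$ assigns a set of blocks to each register variable of $\psi$. The set $\pi(x)$ lists the blocks from which the value of $x$ may be read. Ports are treated as distinct from register variables. For this task, *expresses* refers to dimension $3\,\mathrm{run}(K)+7$.

A *layout* of the task on a connected set $R\subseteq B$ consists of:

- a formula $\exists Y\bigwedge_i\psi_i$ equivalent to $\psi$;
- a choice of *ordinary* holders in $R$;
- a set of *reserved* variables, in $B$ or free in its block formula, each holding one further variable.

It must satisfy four conditions.

- **(L1)** The ordinary holders of each port and each $y\in Y$ form a nonempty connected set. For a register variable $x$, each component of its ordinary holders is adjacent to a variable of an earlier block reserved for $x$.
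- **(L2)** Each $\psi_i$ is expressed by an item of $B$.
- **(L3)** If a variable of an earlier block is reserved for $x$, then $x$ is a register variable and that block is in $\pi(x)$. A variable of $B$ reserved for $x$ is free in a large item, and this item is linked to a large item that contains an ordinary holder of $x$.
- **(L4)** If $x$ occurs $o$ times in $\psi$, then at most $o$ variables of $B$, and at most $o$ variables of earlier blocks, are reserved for $x$.

The *load* of the layout is the maximum number of variables of which one member of $R$ is an ordinary holder. Let $r(u)$ be the maximum number of nodes on a downward path from $u$ consisting of non-clique nodes with the quantifier of $B$. This number may be zero.

We say that $R$ *can do* the task if the following holds. For every $T\subseteq R$ with $|T|\le\kappa$, and every set $Z$ of at most $2(n-|\psi|)$ variables, there is a layout of load at most $5+3r(u)$ that reserves nothing in $Z$ and in which each member of $T$ is an ordinary holder of all ports. A non-atomic item can do a task if its own block can.

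**Lemma 7.2.**

1. If $R$ can do a task, so can every connected superset of $R$ in $B$.
2. Suppose that $B$ can do $(\psi,\pi)$. Choose any holders of the ports among the free variables of its block formula, and any $Z$ as above. Then the block formula expresses $\psi$, once suitable free variables outside $Z$ are reserved in accordance with (L3) and (L4).
3. If an item meeting $R$ can do a task whose $\pi$ does not mention $B$, then $R$ can do that task.

*Proof.* For (1), take a path from each member of $T$ to its first vertex in $R$. Use these endpoints as the set $T$ for $R$, and hold the ports along the paths.

For (2), let $T$ contain a neighbour of each chosen holder, and take a layout. At most $n$ variables of $B$ are reserved. Lemma 2.1 gives disjoint paths connecting them to the ordinary holders named in (L3). Hold the corresponding variable along each path. Each member of $B$ now needs at most $5+3r(u)+2$ slots, and Lemma 3.5 applies.

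For (3), hold the ports throughout $R$, and apply (2) to the item. ∎

At a block $B$, only $B$ and the blocks containing free variables of its formula are relevant to $\pi$. We disregard the others. Thus the number of tasks relevant to $B$ and its items is bounded.

### 7.2 Pieces

Apply Lemma 2.2 to $B$. An item is an *own item* of a territory $D$ if it meets $D$ but no child of $D$. The large own items of $D$ are pairwise linked.

Contract the children of $D$, and give the resulting vertices the following colours.

- Every vertex has a dummy colour.
- A contracted child has colour $(\mathrm{set},\tau)$ if it can do the task $\tau$.
- A variable has colour $(\mathrm{item},\tau)$ if it is free in an own item that can do $\tau$. Here $\tau$ may mention $B$ only if the item is large.
- A variable has colour $\star$ if it is free in a large own item.

Let $q$ bound the number of colours plus the span. Take $c$ and $t$ from Lemma 2.4 for $q$, $3n$ and $\kappa$. Increase $c$ so that it exceeds $3n$ and the arity.

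An earlier block is *heavy* for $R\subseteq B$ if at least $c$ of its variables are adjacent to $R$. The *palette* of a connected set in the contracted graph consists of its colours and its heavy blocks.

We decompose $D$ as follows, starting with $R=D$. If the contracted graph on $R$ is $t$-concentrated on the connected sets with the palette of $R$, declare $R$ a *piece formed in $D$*. Otherwise, Lemmas 2.3 and 2.6 give a set of uncontracted variables of tree-width at most $3t\kappa$ in $R$. Delete it. Each remaining component is a child of $D$ or has a smaller palette. Recurse on those that are not children.

This recursion has depth at most $q+1$. Afterwards, treat each child of $D$ that is not inside a piece in the same way, and continue down the tree of territories. The pieces obtained are the *top pieces* of $D$.

To combine the tree decompositions, add the neighbourhood in $B$ of each set $R$ to all of its bags. These neighbourhoods grow for boundedly many levels, and drop below $\kappa$ at each new territory. Hence there is a bounded $w\ge\kappa$ with the following properties.

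- The top pieces of $D$ are pairwise non-adjacent, and each has at most $w$ neighbours in $B$.
- Their complement has tree-width at most $w$ in $D$.
- An item that meets $D$ but no top piece of $D$ has at most $w$ free variables in $B$.

Lemma 2.4 applies to the contracted graph on each piece. Each heavy block is a request, whose tokens are its variables. Each colour of the piece is a request, with $c$ tokens adjacent to all vertices of that colour.

### 7.3 The scheme

The *profile* of a connected set $R\subseteq B$ consists of the tasks it can do and the blocks heavy for it. Profiles grow with $R$, and there are boundedly many. The profile of a non-atomic item is that of its block. Put
$$\chi(R)=\exists R\bigwedge\{\text{items of }B\text{ meeting }R\}.$$

We construct a node for $R$ by choosing a shape and a set $Y\subseteq R$. Its *parts* are the components of $R\setminus Y$, and the items that meet $R$ but none of these components. Thus $\chi(R)$ is equivalent to $\exists Y$ applied to the conjunction of the formulas of the parts. The children of the node are the nodes for the components and for the blocks of the non-atomic item parts.

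Begin with $R=B$. Call a component *finished* if it is a piece or has a smaller profile than $R$. Take $d$ large enough for Lemma 2.5, applied with $w$ and $n$ to the path and tree shapes for $k=j$. Use the first case below that applies. In the last three cases, only variables outside the top pieces of $B$ may be chosen.

- **Clique.** The set $R$ is a piece formed in a territory $D$. Obtain $Y$ from $R$ by removing the top pieces of those children of $D$ that lie in $R$.
- **Point.** At most $wd$ rounds suffice to leave only finished components. Let $Y$ consist of the first variable deleted in a shortest such sequence.
- **Path.** Deleting some set of path-width at most $wd$ in $R$ leaves only finished components. Let $Y$ be such a set.
- **Tree.** Otherwise, let $Y$ consist of all variables of $R$ outside the top pieces.

At a non-clique node, each component is a piece, has a smaller profile, or needs fewer rounds. So only boundedly many non-clique nodes occur along a branch within $B$. It follows that every set $R$ has boundedly many neighbours in $B$.

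Contracting the top pieces of $B$ gives a graph of treewidth at most $w$. By Lemmas 2.5 and 2.6, **the set $R$ of a path or tree node contains a rich model of its shape**, with respect to the connected sets that have the profile of $R$.

**Visibility.** Suppose that a piece formed in $D$ has a large own item of $D$ as a part. For the nodes within that item, we call $B$ a *register*, and identify it with the clique node of the piece. Every other item part has at most $w$ free variables in $B$.

The *anchor* of the node for $R$ is the latest of its registers that is heavy for $R$. Its list is the list of its anchor, followed by the anchor. If it has no anchor, its list is empty.

Every register heavy for $R$ occurs in this list. Indeed, if such a register precedes the anchor, its $c$ variables are free in the anchor's item. It is then heavy for the anchor's piece, and induction applies. The anchor of a child is either the parent or a register heavy for the parent. So condition (1) of Definition 4.1 holds.

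**Scans.** Divide the parts of a point node into boundedly many *groups*, according to their kind (component, non-atomic item or atom) and their profile. The parts in a group have the same anchor, with atoms having none.

Suppose that some register later than this anchor has at least $c^2$ variables that are free in parts of the group. Insert a scan node above the group's nodes, and let its anchor be the latest such register. For a group of atoms, the scan node is a leaf. The preceding argument again gives condition (1).

Finally, copy the outer connectives of $\phi$. This defines the scheme $S=S_j(\phi)$, and Theorem 7.1(1) holds by construction.

### 7.4 Simulating the sentence

*Proof of Theorem 7.1(2).* Call a free variable of $\chi(R)$ *recent* if its block is later than the anchor. If there is no anchor, all free variables are recent, as are all variables of an atom part.

A block contributes boundedly many recent variables. The block $B$ contributes neighbours of $R$, an earlier non-register block contributes at most $w$, and a register later than the anchor contributes fewer than $c$. Let $b$ bound the number of recent variables.

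Take $k$ sufficiently large for $\phi$. We show, from the leaves upward, that the formula in $S(k)$ of the node for $R$ expresses $\chi(R)$ in bounded dimension, under two assumptions:

- its ports together hold the recent variables;
- for each visible register, every set of at most $b$ free variables of the corresponding item is held by one of that node's variables.

Each quantified variable is joined by atoms to the ports and the register variables. It can therefore be forced to hold any bounded set of free variables of $\chi(R)$. We assign each part to a variable that holds its recent variables. An atom part is checked by the unary atom there, and any other part by the attached copy of its formula. Unused atoms and copies are made true.

At a clique node, let the variables hold all sets of at most $b$ variables from $Y$ and the free variables of $\chi(R)$. The edge atoms enforce agreement. This also establishes the second assumption for the new register.

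At a path or tree node, let the variables hold the bags of the decomposition of $Y$. Give each part its own duplicate of a suitable bag, enlarged by the part's recent variables.

At a point node, let the single variable hold $Y$ and, for each group, the recent variables of its parts that are later than its scan anchor. For a group without a scan node, let it hold all their recent variables. The total is bounded, since a register contributes fewer than $c^2$ variables per group.

Below a scan node, the remaining recent variables of a part are held by some register variable $x$. Use the copy with second port $x$, or the atom on $(z,x)$ if the part is an atom. ∎

### 7.5 Simulating small schemes

*Proof of Theorem 7.1(3).* Let $\eta$ embed $K$ into $S$. Let $s$ be the node for a set $R\subseteq B$. Consider a node $u$ of $K$ whose image is at or below $s$, and whose parent, if any, has its image strictly above $s$.

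Let $x$ be a register variable of $\psi_u$, belonging to the node $u_0$. Then $\eta(u_0)$ occurs in $\mathrm{vis}(s)$. Let $\pi_s(x)$ consist of the blocks in this list from $\eta(u_0)$ onward. In particular, $\pi_s(x)$ contains the anchor of $s$.

**Claim.** The set $R$ can do $(\psi_u,\pi_s)$.

We argue from the leaves of $S$ upward. If $s'$ is the node of a part of $s$, then $\pi_{s'}(x)\subseteq\pi_s(x)\cup\{B\}$. The block $B$ can occur only when $s$ is a clique node and the part is a large own item. If $x$ belongs to a node mapped to $s$, then $\pi_{s'}(x)=\{B\}$.

Fix $T$ and $Z$. We treat the atoms and child copies of $\psi_u$ one at a time, adding the variables reserved so far to $Z$. At most two variables are reserved per occurrence outside the copy at hand. So the size bound on $Z$ required by that copy holds, and $|Z|$ never exceeds $2n$. When a child copy is laid out within $B$, its set $Y$ and its conjuncts become part of the layout of $\psi_u$.

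**Case 1: $\eta(u)=s$ is a clique node.** Let $R$ be formed in $D$. Apply Lemma 2.4, and hold the ports on $\Pi$. We allot distinct routes to variables, and each variable is held along its routes. A contracted vertex holds it throughout, except as specified below.

Give each quantified variable $y$ of $u$ a dummy route. This provides for its unary atom, the clique edges and the atoms with ports. For an atom joining $y$ to a register variable $x$, give $y$ a route for the anchor of $s$ whose token is outside $Z$. Reserve that token for $x$.

Now consider a child copy with port $y$. By induction, some part of $s$ can do the corresponding task $\tau$. There are two possibilities.

- *The part is an own item of $D$.* Give $y$ a route of colour $(\mathrm{item},\tau)$. By Lemma 7.2(2), an own item containing the marked vertex expresses the copy.
- *The part meets a child of $D$.* That child lies in $R$ and can do $\tau$, by Lemma 7.2. Give $y$ a route of colour $(\mathrm{set},\tau)$, and lay out the copy on the marked territory $D'$. For its set $T$, choose one variable of $D'$ adjacent to each of the fewer than $\kappa$ neighbours of $D'$ in $B$. Inside $D'$, only this layout supplies ordinary holders. The holders of $y$ remain connected by the choice of $T$.

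The items used in the first possibility may have reserved variables of $B$. Each such variable is free in a large own item. For every $x$ for which this has happened, give $x$ a route of colour $\star$. Since the large own items are pairwise linked, (L3) holds.

If this $x$ is a register variable of $\psi_u$, also give it a route for the anchor, and reserve its token, chosen outside $Z$. The two routes intersect, so (L1) holds. For (L4), charge the new reservation to one that the item made in $B$.

On a marked territory carrying a layout, the load is at most $5$, since every child $u'$ of $u$ has $r(u')=0$. Elsewhere there are at most three routes and two ports. So the load is at most $5$, however deeply clique nodes are nested.

**Case 2: $\eta(u)$ is at or below the node of a part.** If the part's task does not mention $B$, apply Lemma 7.2(1) or (3). Otherwise, $R$ is a piece and the part is a large own item. Hold the ports throughout $R$, and let the item express $\psi_u$. Supply its reserved variables in $B$ by routes, as in Case 1. The load is at most $5$.

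**Case 3: $\eta(u)=s$ is a path or tree node.** Hold the ports throughout $R$, and hold each $y_h$ on its branch set in the rich model.

By induction and Lemma 7.2, $R$ can do the task of each child of $u$. So can every member assigned to a branch set, since it has the profile of $R$. Lay out each child copy attached to $y_h$ on a separate such member, taking for $T$ one vertex in the branch set.

For each atom joining $y_h$ to a register variable $x$, hold $y_h$ throughout a further member. The anchor is heavy for that member, so we can reserve for $x$ an adjacent variable of the anchor outside $Z$.

The load is at most $3+5+3(r(u)-1)=5+3r(u)$.

**Case 4: $\eta(u)$ is a scan child of $s$.** Let $A$ be the anchor of that scan node. It belongs to $\pi_s(x)$ for every register variable $x$ of $\psi_u$. Hold the port $z$ throughout $R$. For each atom on $(z,x)$, reserve for $x$ a variable of $A\setminus Z$ that is adjacent to $R$.

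By induction, the task of each child of $u$ can be done by one part of the group, and hence by every part. For each child copy with ports $z,x$, choose an unused part with a free variable $v\in A\setminus Z$. Such a part exists: the group has at least $c^2$ variables in $A$, each part has fewer than $c$, and $c^2>nc+2n$.

Reserve $v$ for $x$. While treating this copy, charge the reservation to the atom on $(z,x)$; afterwards, charge it to an occurrence of the port. If the part is an item, let it express the copy. If it is a component, lay out the copy there, taking for $T$ a neighbour of $v$.

The load is at most $1+5+3(r(u)-1)$. Apart from the holders of $z$, all ordinary holders lie in the group's components.

**Case 5: $\eta(u)=s$ is a point node.** Hold the ports and the quantified variable throughout $R$. For the atoms with register variables, reserve variables of the anchor.

The children of $u$ are sent below distinct children of $s$. Treat a child sent to a scan child of $s$ as in Case 4. Treat any other child, by induction, in the part to which it is sent. These constructions use disjoint components, so the load is at most $3+5+3(r(u)-1)$.

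This proves the claim. Apply it to the topmost non-connective nodes of $K$. Their images lie in distinct closed block formulas of $\phi$. By Lemma 7.2(2), those formulas express the corresponding subsentences of $K(k)$. At each outer connective of $\phi$, make any unused argument the neutral constant. We obtain $K(k)\le_e\phi$ with $e=3\,\mathrm{run}(K)+7$. ∎

## Appendix A. Proofs of the graph lemmas

*Proof of Lemma 2.1.* List the at most $2n$ cliques, with repetitions. Let $\lambda(X,X')$ be the maximum number of disjoint paths between two of them. Since $X'$ is a clique, Menger's theorem gives
$$\lambda(X,X'')\ge\min(\lambda(X,X'),\lambda(X',X'')).$$

Put $a_0=2n$, $a_{i+1}=4n^2a_i+2n$ and $\kappa=a_{4n^2+1}$. For some $i\le4n^2$, no value of $\lambda$ lies in $[a_i,a_{i+1})$. The relation $\lambda\ge a_i$ is an equivalence, and each given pair lies in one class.

Delete a minimum separator for every inequivalent pair. Different classes now lie in different components, while equivalent cliques are still joined by $2n$ disjoint paths. Fix one clique in each class. By Menger's theorem, there are disjoint paths into it, one from each listed member of the class. Join the two paths of each pair by an edge of the fixed clique. ∎

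*Proof of Lemma 2.2.* A *$\kappa$-block* of a graph is a maximal set of at least $\kappa$ vertices, no two of which can be separated by fewer than $\kappa$ other vertices. By [2], there is a tree decomposition in which adjacent bags share fewer than $\kappa$ vertices and distinct $\kappa$-blocks lie in distinct bags.

Root this decomposition. For a territory $D$, let $V_D$ be the highest bag meeting $D$, and let the children of $D$ be the components of $D\setminus V_D$. Inductively, $V_D$ contains the neighbourhood of $D$. So each child is a component of $G-V_D$, and its neighbourhood lies in the intersection of $V_D$ with the next bag towards it. That neighbourhood also lies in the highest bag meeting the child, which continues the induction.

A clique meeting $D$ but no child lies in $V_D$. If it has at least $\kappa$ vertices, it lies in no other bag. So all such cliques lie in one $\kappa$-block, and Menger's theorem applies. ∎

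*Proof of Lemma 2.3.* We grow a set $Y$ and its decomposition, starting from the empty set. We maintain that each component $C\in\mathcal F$ of $G-Y$ has fewer than $2t$ neighbours.

Given such a component, let $X$ consist of its neighbours and one of its vertices. Choose $Z$ with $|Z|<t$ such that no component of $G-Z$ in $\mathcal F$ contains more than half of $X$. Add the bag $X\cup(Z\cap C)$.

A new component in $\mathcal F$ lies in a component of $G-Z$ in $\mathcal F$. It therefore has at most $|Z|+|X|/2<2t$ neighbours. Continue until no component belongs to $\mathcal F$. ∎

*Proof of Lemma 2.4.* Assume that there is at least one request and that $T$ is nonempty. Create $m+\kappa$ *positions* per request, at most $m'=q(m+\kappa)$ in total. Give each position $M=2m'+1$ new *sources*, and put $c=m'M$.

Let $\beta(Z)$ be the component given by concentration. The separations of order less than $t/3$, oriented towards $\beta$, form a tangle. Every tangle of sufficiently large order controls a grid minor of any prescribed size [15]. So for large $t$ there is a $2c\times2c$ grid minor such that, when $|Z|<2c$, every row avoiding $Z$ lies in $\beta(Z)$.

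Let the $i$th *cross* be the union of row $i$ and column $i$. Add a sink for each cross. Direct edges from sources to the tokens of their request, from tokens to their neighbours, and from each cross to its sink.

Delete fewer vertices than there are sources, and let $Z$ be the part deleted from $G$. Some source survives, and so does some cross together with its sink. This cross lies in $\beta(Z)$, which is adjacent to a surviving token of every request. By Menger's theorem, all sources have disjoint paths to sinks.

Unite the part of each path in $G$ with its cross, and mark its first vertex in $G$. The resulting sets intersect pairwise. Each vertex lies in at most three of them, and each marked vertex lies in at most two others.

Choose one set per position, uniformly at random. The expected number of incidences between a chosen marked vertex and another chosen set is at most $2m'M/M^2<1$. Fix a choice with no such incidence.

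From each member of $T$, follow a path until it first meets a chosen set, and select one chosen set containing that endpoint. Let $\Pi$ be the union of these paths and selected sets. At least $m$ unselected sets remain for each request, and they serve as the routes. ∎

*Proof of Lemma 2.5.* We use two known results.

- If $G$ has no minor model of a tree $F'$ with every branch set meeting $X$, then $X$ is contained in a set whose path-width in $G$ is bounded in terms of $F'$. If $F'$ is a path, then $X$ can be deleted in a number of rounds bounded in terms of $F'$ [11].
- In treewidth at most $w$, a family of connected sets with at most $m$ pairwise disjoint members can be met by $(w+1)m$ vertices [14].

Let $X$ be a smallest set meeting every member of $\mathcal F$, and let $X'\subseteq X$. By minimality, the members avoiding $X\setminus X'$ cannot be met by fewer than $|X'|$ vertices. So at least $|X'|/(w+1)$ of them are pairwise disjoint, and each of these meets $X'$.

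Suppose that $F$ is a path and the alternative about rounds fails for a sufficiently large $d$. Then there is a model of a very long path with a vertex of $X$ in each branch set. Take these vertices as $X'$, and merge consecutive branch sets to obtain a rich model.

For a general tree $F$, failure of (2) gives such a model of a complete binary tree of large depth $h$. Take $X'$ from the branch sets of its leaves. A fraction at least $1/(w+1)$ of the leaves then receive disjoint members of $\mathcal F$. By induction on $h$, a set of leaves spanning no subdivided complete binary tree of depth $i$ has size at most $\sum_{a<i}\binom ha$. So for large $h$, these leaves span an arbitrarily deep subdivided binary tree. A deep enough one contains a model of $F$ with $n$ of the leaves in each branch set. ∎

*Proof of Lemma 2.6.* The assertion about components is immediate. For the widths, replace each contracted vertex by its neighbours in every bag.

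If such a neighbour $v$ lies in $\hat Y$, its original subtree of bags meets every subtree added for it. Otherwise, $v$ lies in a component $C$ of $\hat G-\hat Y$, and all the added subtrees contain the bag holding the neighbourhood of $C$. In both cases, the bags containing $v$ form a subtree.

The new bag for $C$ contains $C\cap Y$ and all uncontracted neighbours of $C$. It therefore covers the new edges at $C\cap Y$, and the neighbourhoods of the new components within $C$. A contracted set in $\hat Y$ has its neighbourhood in any bag that contained it. ∎
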